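# Opening a Gaussian commitment piece by piece

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n$ uses of an additive white Gaussian noise channel one can commit to a string of $\Theta(n\log n)$ bits. We ask how much of this length survives when the string consists of $L=\lceil n^\beta\rceil$ equal pieces, $0\le\beta\le1$, each of which can be opened while the others stay concealed. We determine the linearithmic capacity under a block power constraint, with vanishing errors and with each opening consisting of a single message. For an honest but curious sender it is $\frac{1-\beta}{2}$. For a dishonest sender it is $\frac{1-\beta}{4}$ if the receiver is silent during the commit phase, and $\min\{\frac14,\frac{1-\beta}{2}\}$ if he may speak. Thus, with interaction, up to $\sqrt n$ separate openings cost no rate, and from $\sqrt n$ pieces onwards dishonesty costs no rate. One message of $O(\log n)$ bits from the receiver suffices.

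## I. Introduction

A commitment (BC) lets a sender, Alice, fix a value that is hidden from a receiver, Bob, and disclose it later. It should be *concealing* (Bob learns nothing in advance), *binding* (Alice cannot disclose two different values) and *sound* (an honest disclosure is accepted). Noisy channels make all three possible without computational assumptions.

Over a discrete memoryless channel, the length of the committed string grows linearly in the number $n$ of channel uses, and the optimal rate is known [3]. Over the additive white Gaussian noise (AWGN) channel $\mathcal G$, the linear rate is infinite [4]. Colomer, Deppe, Boche and Winter [1] recently obtained strings of *linearithmic* length, that is, of order $n\log n$, by connecting the problem to deterministic identification (DI).

An $(\ell,N,\lambda_1,\lambda_2)$ DI code for $\mathcal G$ consists of $N$ words $u_j\in\mathbb R^\ell$ with $\|u_j\|^2\le \ell P$ and tests $\mathcal D_j\subset\mathbb R^\ell$. They satisfy $\mathcal G(\mathcal D_j|u_j)\ge1-\lambda_1$ and $\mathcal G(\mathcal D_{j'}|u_j)\le\lambda_2$ for $j'\ne j$.

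**Theorem 1** (DI over AWGN channels [2]). *For every $\eta>0$ and all large $\ell$ there is an $(\ell,N,\eta/2,\eta/2)$ DI code with $\log N\ge(\frac12-\eta)\,\ell\log\ell$.*

**Theorem 2** (Commitment from DI [1]). *In the scale $n\log n$, the commitment capacity of $\mathcal G$ is at least $\frac12$ if Alice is honest but curious, and at least $\frac14$ if she is dishonest.*

These results concern a string that is opened all at once. Many applications, zero-knowledge proofs among them, commit to many values and open only some. In the linear regime one can give each value its own long sub-block of channel uses and lose nothing at first order. In the linearithmic regime this is no longer so: $L$ sub-blocks offer a total of order $n\log(n/L)$. For $L=n^\beta$, splitting costs a fraction $\beta$ of the rate. Is this loss unavoidable, or can the pieces share the gain of the long block?

The answer depends on whether Bob is allowed to speak. We define the rate as the total length of all pieces divided by $n\log n$. We write $\dot C_{\rm h}(\beta)$ for the capacity with an honest but curious sender. With a dishonest sender, we write $\dot C_{\to}(\beta)$ for one-way protocols and $\dot C_{\leftrightarrow}(\beta)$ for interactive commit phases. The formal model is in Definition 6.

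**Theorem 3** (Piecewise commitment capacities). *For an AWGN channel with a block power constraint, $L=\lceil n^\beta\rceil$ pieces with $0\le\beta\le1$, vanishing errors and single-message openings,*

$$
\dot C_{\rm h}(\beta)=\frac{1-\beta}{2},\qquad
\dot C_{\to}(\beta)=\frac{1-\beta}{4},\qquad
\dot C_{\leftrightarrow}(\beta)=\min\Big\{\frac14,\frac{1-\beta}{2}\Big\}.
$$

*Every rate below $\dot C_\leftrightarrow(\beta)$ is achievable with one message of $O(\log n)$ bits from Bob.*

Interaction therefore increases the capacity for every $0<\beta<1$, and doubles it for $\frac12\le\beta<1$.

The gain comes from an audit. Alice transmits many short DI code words. To make one of them ambiguous she must move it by a constant distance. If she does this to a constant fraction of many more than $\sqrt n$ words, Bob notices the extra noise energy in a sample that he asks her to disclose. If he also decides, after the transmission, which words belong to which piece, she cannot concentrate the remaining damage on one piece.

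The converses count *looks*, that is, independent noisy copies of Alice's input. A total of $r$ looks carries about $\frac n2\log r$ nats. Up to logarithmic factors, we show that a typical piece is determined by:

- $n/L$ looks, in every code;
- $\sqrt n$ looks, if the code resists a dishonest sender;
- $\sqrt{n/L}$ looks, if in addition the code is one-way.

The closest work on separate openings that we know is by Ranellucci, Tapp, Winkler and Wullschleger [5]. They show that $L$ individually openable bit commitments with error $2^{-k}$ need $\Omega(kL)$ instances of a given resource. That bound concerns the number of commitments and their security, whereas Theorem 3 concerns their superlinear total length.

Several of our tools are borrowed. Masking with a hash of the channel input is as in [1], [4]. Cut-and-choose followed by random grouping is the idea behind the LEGO protocol of Nielsen and Orlandi [6]. Converses in which the sender exploits a less noisy copy of her input appear for unfair noisy channels [7]; see [8] for the Gaussian version of that model. Lemma 18 is a discrete-time argument with Föllmer's drift, in the spirit of [9], [10].

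## II. Preliminaries

We scale the noise to unit variance. The channel maps $X\in\mathbb R^n$ to $Y=X+Z$ with $Z\sim\mathcal N(0,I)$, under the constraint $\|X\|^2\le nP$ for a fixed $P>0$. Logarithms are natural. Distances between distributions are in total variation. We use Pinsker's inequality $\|\mu-\nu\|_{\rm TV}\le\sqrt{D(\mu\|\nu)/2}$ and its consequence

$$
\|\mathcal N(x,I)-\mathcal N(x',I)\|_{\rm TV}\le\tfrac12\|x-x'\|. \tag{1}
$$

We also use the Gaussian logarithmic Sobolev inequality [11]. If $\mu$ has a smooth positive density $f$ with respect to $\mathcal N(v,I)$, then

$$
D(\mu\,\|\,\mathcal N(v,I))\le\tfrac12\int\|\nabla\log f\|^2\,d\mu. \tag{2}
$$

**Lemma 4** (Energy test). *Let $Y=x+Z$ in $\mathbb R^d$ and $\tau>0$. The test $\|Y-u\|^2\le d+\tau$ fails with probability at most $2d/\tau^2$ if $x=u$. It passes with probability at most $2d/\tau^2+8/\tau$ if $\|x-u\|^2\ge2\tau$.*

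*Proof.* With $\Delta=\|x-u\|^2$, the statistic has mean $d+\Delta$ and variance $2d+4\Delta$. Apply Chebyshev's inequality, with deviation $\tau$ in the first case and $\Delta/2$ in the second. ∎

**Lemma 5** (Leftover hashing [12]). *Suppose that $J$ can be guessed from $E$ with probability at most $p_{\rm guess}$. Let $f$ be an independent, uniformly chosen member of a 2-universal family with $M$ output values. Then $(f(J),f,E)$ is within $\frac12\sqrt{Mp_{\rm guess}}$ of the law in which $f(J)$ is replaced by an independent uniform value.*

The next definition reduces to the model of [1] when $L=1$.

**Definition 6.** An $(n,L,M,\epsilon_c,\epsilon_b,\epsilon_s)$ *piecewise commitment code* has two phases.

**1. Commit phase.** Alice holds $a_1,\dots,a_L\in[M]$. She uses $\mathcal G$ $n$ times, always within the power constraint. Before, between and after these uses, the parties may exchange finitely many noiseless bits, which form the transcript $T$. We write $W$ for Alice's messages and coins, $B$ for Bob's coins, and $V=(B,Y)$. Bob's view is $(V,T)$.

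**2. Reveal phase.** From $(W,T)$ Alice computes finite strings $O_1,\dots,O_L$, the *openings*. Every opening $O$ names a value $a(O)\in[M]$, and $a(O_i)=a_i$. To open piece $i$ she sends $O_i$. Bob accepts or rejects it as a function of $(i,V,T,O_i)$.

The code must have the following properties.

**a) Concealment.** Take any strategy of Bob, any $\mathcal I\subset[L]$, and two message vectors that agree on $\mathcal I$. The two resulting laws of his view together with $(O_i)_{i\in\mathcal I}$ are within $\epsilon_c$.

**b) Bindingness.** Take any permitted strategy of Alice which outputs an index $i$ and openings $O,O'$ after the commit phase. The probability that $a(O)\neq a(O')$ and that both are accepted for piece $i$ is at most $\epsilon_b$.

**c) Soundness.** For honest parties and any messages, all $L$ openings are accepted with probability at least $1-\epsilon_s$.

In the *honest but curious* setting, the permitted strategies are those that follow the commit phase. In the *dishonest* setting, they are all strategies that obey the power constraint. A code is *one-way* if Bob sends nothing.

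A sequence of codes is *reliable* if its three errors vanish as $n\to\infty$. Each capacity in Theorem 3 is the supremum of

$$
\liminf_{n\to\infty}\frac{L\log M}{n\log n}
$$

over reliable sequences of the corresponding kind with $L=\lceil n^\beta\rceil$.

**Remark 7.** Our protocols for the dishonest setting remain binding even if a cheating Alice ignores the power constraint. Our attacks obey the constraint, and our converses use concealment only against an honest Bob. Theorem 3 therefore holds under either convention on both points.

Section III gives the protocol and the properties common to all settings. Section IV treats the honest but curious sender, and Section V the dishonest one. Section VI draws consequences for earlier constructions, and Section VII concludes.

## III. The piecewise protocol and its concealment

Nothing needs to be achieved when $\beta=1$, so let $\beta<1$. Fix an integer $g\ge20$ and an exponent $0<\mu<1-\beta$. Put

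$$
\eta=\frac1g,\qquad \ell=\lfloor n^\mu\rfloor,\qquad q=(g+1)L,\qquad h=\Big\lfloor\frac n{\ell q}\Big\rfloor,\qquad K=hq .
$$

Then $h=\Theta(n^{1-\beta-\mu})$ grows polynomially. We use $K$ *blocks* of $\ell$ channel uses. On the remaining uses Alice sends zero, and Bob ignores them.

The inner code is an $(\ell,N,\eta/2,\eta/2)$ DI code with $\log N\ge\dot R_0\,\ell\log\ell$, for a constant $\dot R_0>0$.

We also fix a colouring $\chi$ of $[N]^{gh}$ in which distinct words of the same colour differ in more than $10h$ positions. Greedy colouring needs no more colours than there are words in a Hamming ball of radius $10h$, hence at most $2^{gh}N^{10h}$.

Let $M$ be the largest power of two not exceeding $N^{(g-11)h}$, and regard the messages as binary strings. The protocol has a *silent* and an *audited* version.

> **Piecewise commitment protocol**
>
> **Commit phase**
>
> 1. For each block $b$, Alice draws $J_b\in[N]$ uniformly and independently, and sends $u_{J_b}$. Bob receives $Y_b$.
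> 2. The blocks are partitioned into a set $S_0$ of size $Lh$ and sets $S_1,\dots,S_L$ of size $gh$. In the silent version the partition is fixed in advance. In the audited version Bob now chooses it, as in Lemma 15.
> 3. For each $i\in[L]$, Alice takes the word $J_{S_i}=(J_b)_{b\in S_i}$ and a fresh 2-universal hash function $f_i$. She announces $\chi(J_{S_i})$, $f_i$ and $z_i=a_i\oplus f_i(J_{S_i})$.
> 4. In the audited version she also announces $J_b$ for $b\in S_0$. Bob checks, without disclosing the result, that
> $$\sum_{b\in S_0}\|Y_b-u_{J_b}\|^2\le\ell|S_0|+\tau,\qquad\tau=\tfrac12\eta^3|S_0|.$$
>
> **Reveal phase for piece $i$**
>
> 1. Alice sends $a_i$ and $J_{S_i}$.
> 2. Bob accepts if these agree with the announced colour and with $z_i$, if $Y_b\notin\mathcal D_{J_b}$ for at most $2h$ blocks $b\in S_i$, and if the audit (when there is one) was passed.

Since $Lh\ell=(1-o(1))\,n/(g+1)$, the rate satisfies

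$$
\liminf_{n\to\infty}\frac{L\log M}{n\log n}\ \ge\ \frac{g-11}{g+1}\,\mu\,\dot R_0 . \tag{3}
$$

### A. The protocol is concealing

For $\|u\|^2\le\ell P$ we have $\|y-u\|^2\ge\frac12\|y\|^2-\ell P$. Hence

$$
\mathbb E\max_j\Pr\{J_b=j\,|\,Y_b\}
\le\frac1N\int\frac{e^{-\|y\|^2/4+\ell P/2}}{(2\pi)^{\ell/2}}\,dy
\le\frac{e^{(P+1)\ell/2}}N .
$$

By Markov's inequality, outside an event of probability $Ke^{-\ell/2}$, every block satisfies

$$\max_j\Pr\{J_b=j|Y_b\}\le e^{(P+2)\ell/2}/N.$$

Condition on such an output and on Bob's coins. This fixes the partition, even if Bob chooses it dishonestly, and the $J_b$ remain independent. The probability of guessing $J_{S_i}$ from its colour is at most

$$
p_{\rm guess}=2^{gh}N^{10h}\big(e^{(P+2)\ell/2}/N\big)^{gh}.
$$

Because $(\log N)/\ell\to\infty$, for large $n$ we get

$$
Mp_{\rm guess}\le\big[(2e^{(P+2)\ell/2})^g/N\big]^h\le e^{-2h}.
$$

By Lemma 5, the triple announced for piece $i$ is within $\frac12e^{-h}$ of a law that does not depend on $a_i$. Under the conditioning, the data belonging to $S_0,S_1,\dots,S_L$ are mutually independent. Summing over the unopened pieces gives the following.

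**Proposition 8.** *For large $n$, both versions are concealing with $\epsilon_c=Ke^{-\ell/2}+Le^{-h}\to0$.* ∎

### B. Soundness, and a condition for bindingness

Call $x\in\mathbb R^\ell$ *unambiguous* if $\mathcal G(\mathcal D_j|x)>\eta$ for at most one $j$. By (1), every point within distance $\eta$ of a code word is unambiguous.

**Proposition 9.**

*(i) The soundness error vanishes in the silent version, and also in the audited version if $\mu<\frac12$.*

*(ii) Fix Alice's inputs, the transcript, and two openings of piece $i$ with different values, all chosen independently of the noise. If at most $2h$ blocks of $S_i$ carry ambiguous inputs, then both openings are accepted with probability at most $e^{-h}$.*

*Proof.* (i) In each $S_i$ the expected number of failed tests is at most $\eta gh=h$. By Hoeffding's inequality, more than $2h$ fail with probability at most $e^{-2\eta h}$, and $Le^{-2\eta h}\to0$. By Lemma 4, the audit fails with probability at most $2n/\tau^2$. This vanishes for $\mu<\frac12$, since $\tau=\Theta(n^{1-\mu})$.

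(ii) We may assume that both openings agree with the announced colour and with $z_i$. Their words are then distinct and have the same colour. So they differ on more than $10h$ blocks, and more than $8h$ of these are unambiguous.

On each such block, at least one of the two tests passes with probability at most $\eta$. Thus one of the openings has $4h$ independent tests that each pass with probability at most $\eta$. For it to be accepted, $2h$ of them must pass. This has probability at most $2^{4h}\eta^{2h}\le e^{-h}$. ∎

## IV. Honest but curious security setting

### A. Achievability

Use the silent version with the codes of Theorem 1. A sender who follows the commit phase transmits only code words, which are unambiguous, and she learns nothing about the noise. Propositions 8 and 9 therefore show reliability. Letting $g\to\infty$ and $\mu\uparrow1-\beta$ in (3), we obtain the following.

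**Theorem 10.** *$\dot C_{\rm h}(\beta)\ge\frac{1-\beta}2$, already with one-way codes.* ∎

### B. Second openings

Our three converses share one scheme. The messages $A_1,\dots,A_L$ are independent and uniform. Alice generates a noisy observation $U$ of her own input, with $I(W;U|T)\le Lk$ for some $k$. By the chain rule, some index $i$ satisfies

$$
I(O_i;U\,|\,T,O_1,\dots,O_{i-1})\le k. \tag{4}
$$

Fix this index, and write $\Gamma=(T,O_1,\dots,O_{i-1})$, $O=O_i$ and $A=A_i$.

With fresh coins, Alice draws a *second opening* $O'$ from the conditional law of $O$ given $(\Gamma,U)$. Then $(\Gamma,U,O')$ and $(\Gamma,U,O)$ have the same law.

Suppose she has a permitted strategy under which $O$ and $O'$ are each rejected with probability at most $\delta$. Bindingness then gives

$$
\Pr\{a(O')\ne A\}\le\epsilon_b+2\delta. \tag{5}
$$

**Lemma 11.** *If the law of $(A,\Gamma)$ is within $\epsilon$ of the product of its marginals, and $\Pr\{a(O')\neq A\}\le\epsilon'$, then*

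$$
(1-\epsilon-\epsilon')\log M\le k+2\log2 .
$$

*Proof.* We can couple $A$ with a uniform variable independent of $\Gamma$ so that the two differ with probability at most $\epsilon$. Fano's inequality then gives $H(A|\Gamma)\ge(1-\epsilon)\log M-\log 2$. It also gives $H(A|\Gamma,U)\le\epsilon'\log M+\log2$. The difference $I(A;U|\Gamma)$ is at most $k$ by (4), because $A=a(O)$. ∎

In an honest run, concealment for $\mathcal I=[L]\setminus\{i\}$ gives the first hypothesis with $\epsilon=\epsilon_c$. In each setting it remains to find the least informative $U$ for which both openings are accepted.

### C. The converse

When Bob speaks, the transcript depends on the noise. A look must then be a fresh sample of his private view that is compatible with the transcript.

**Lemma 12.** *In an honest run, the conditional law of $V$ given $(W,T)$ depends only on $(X,T)$. Moreover, $W$ and $B$ are independent given $(Y,T)$. If $V_1,\dots,V_r$ are independent samples from the conditional law of $V$, then*

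$$
I(W;V_1,\dots,V_r\,|\,T)\le\frac n2\log\big(e(1+rP)\big).
$$

*Proof.* A transcript $\omega$ occurs exactly when each party's messages in $\omega$ are those prescribed by that party's own data and the earlier messages. So the joint law of $(W,B,Y)$ on $\{T=\omega\}$ is

$$
P_W(dw)\,\mathbf 1_{\rm A}(w,\omega)\,\varphi\big(y-x(w,\omega)\big)\cdot P_B(db)\,\mathbf 1_{\rm B}(b,y,\omega)\,dy, \tag{6}
$$

where $\varphi$ is the standard Gaussian density and $\mathbf 1_{\rm A},\mathbf 1_{\rm B}$ indicate consistency. This proves the first two claims.

The conditional law of $V$ is $Q_{x,\omega}\propto\varphi(y-x)\mathbf 1_{\rm B}(b,y,\omega)P_B(db)\,dy$. For a transcript of positive probability, it is defined for every $x\in\mathbb R^n$. The law $Q_{x+\gamma,\omega}$ is the tilt of $Q_{x,\omega}$ by $e^{\langle\gamma,y-x\rangle}$. Therefore

$$
D(Q_{x,\omega}\|Q_{x+\gamma,\omega})
=\log\mathbb E\big[e^{\langle\gamma,Z\rangle}\big|X=x,T=\omega\big]-\mathbb E\big[\langle\gamma,Z\rangle\big|X=x,T=\omega\big].
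$$

Unconditionally, $Z$ is standard Gaussian. By Jensen's inequality, the average of this divergence over $(X,T)$ is at most $\|\gamma\|^2/2$.

Take an independent $G\sim\mathcal N(0,I/r)$ and write $V^r=(V_1,\dots,V_r)$. Then

$$
\begin{aligned}
I(W;V^r|T)=I(X;V^r|T)&\le I(X;X+G|T)+I(X;V^r|X+G,T)\\
&\le\tfrac n2\log(1+rP)+r\,\mathbb E\,D(Q_{X,T}\|Q_{X+G,T})\\
&\le\tfrac n2\log(1+rP)+\tfrac n2 .\qquad ∎
\end{aligned}
$$

**Theorem 13.** *Every reliable sequence of codes with $L\le n$ in the honest but curious setting, interactive or not, satisfies*

$$
L\log M\le(1+o(1))\,\frac n2\log\frac nL+O(n\log\log n).
$$

*Proof.* Alice follows the commit phase and then samples $U=V^r$, with $r=\lceil(n/L)\log^2n\rceil$. By Lemma 12 we may take $k=\frac n{2L}\log(e(1+rP))$. Thus $k/r=O(1/\log n)$.

Given $(X,\Gamma)$, the variables $V,V_1,\dots,V_r$ are i.i.d., and the real view $V$ is independent of $O'$. Hence

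$$
\sum_{j=1}^rI(O';V_j|X,\Gamma)\le I(O';U|X,\Gamma)\le I(O';X,U|\Gamma)=I(O';U|\Gamma)\le k .
$$

Choose $j$ for which the summand is at most $k/r$. By Pinsker's inequality, $(\Gamma,O',V)$ is within $\sqrt{k/(2r)}$ of $(\Gamma,O',V_j)$. The latter has the law of $(\Gamma,O,V_j)$, which is also the law of $(\Gamma,O,V)$.

So Bob rejects $O'$ with probability at most $\epsilon_s+\sqrt{k/(2r)}=o(1)$, and $O$ with probability at most $\epsilon_s$. By (5) and Lemma 11, $\log M\le(1+o(1))(k+2\log2)$. Multiplying by $L$ proves the claim. ∎

Theorems 10 and 13 give $\dot C_{\rm h}(\beta)=\frac{1-\beta}2$.

## V. Main results: dishonest security setting

### A. One-way codes

Without Bob's help, we use an inner code in which every input is unambiguous. The packing codes of [4], [13] serve this purpose.

Put $\varrho=\ell^{1/4+\eta}$, and take a maximal $\varrho$-separated set $\{u_j\}$ in the ball of radius $\sqrt{\ell P}$. Comparing volumes gives $N\ge(\sqrt{\ell P}/\varrho)^\ell$. So $\dot R_0=\frac14-2\eta$ is admissible for large $\ell$. The tests are

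$$
\mathcal D_j=\{y:\|y-u_j\|^2\le\ell+\varrho^2/8\}.
$$

Since $\varrho^4/\ell\to\infty$, Lemma 4 shows that for large $\ell$:

- the input $u_j$ fails its own test with probability at most $\eta/2$;
- an input at distance at least $\varrho/2$ from $u_j$ passes that test with probability at most $\eta/2$.

Any point of $\mathbb R^\ell$ is closer than $\varrho/2$ to at most one code word, so every input is unambiguous. By Propositions 8 and 9, the silent version is reliable. Letting $g\to\infty$ and $\mu\uparrow1-\beta$ in (3) gives the following.

**Theorem 14.** *$\dot C_\to(\beta)\ge\frac{1-\beta}4$.* ∎

### B. An audit makes any DI code usable

We now return to the codes of Theorem 1, for which ambiguous inputs are not excluded. Bob needs a partition that spreads any fixed set of blocks evenly.

**Lemma 15.** *There is a random partition $S_0,\dots,S_L$ of the prescribed sizes, described by $O(\log n)$ bits, with the following property. For any fixed set of $\phi K$ blocks, with probability $1-O(1/n)$ the set occupies a fraction $\phi\pm\eta/2$ of every part.*

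*Proof.* Label the blocks by $[h]\times\mathbb Z_q$. Choose a prime $p\in[n^2,2n^2]$ and an even constant $d>4/(1-\beta-\mu)$. Bob sends a uniformly random polynomial $\pi$ of degree less than $d$ over $\mathbb F_p$. We read its values as integers in $\{0,\dots,p-1\}$.

For every $\pi$, the $q$ *lines*

$$
\{(\alpha,\ c+\pi(\alpha)\bmod q):\alpha\in[h]\},\qquad c\in\mathbb Z_q,
$$

partition the blocks. By a fixed rule, assign $L$ lines to $S_0$ and $g$ lines to each other part.

The number of blocks of the fixed set on a given line is a sum of $h$ indicators that are $d$-wise independent. Each residue of $\pi(\alpha)$ modulo $q$ has probability $1/q\pm1/p$. So the mean of the sum is within $K/p\le1$ of $\phi h$.

The $d$-th central moment of the sum is the same as for independent indicators, hence $O(h^{d/2})$. A deviation of $\eta h/4$ from the mean therefore has probability $O(h^{-d/2})=O(n^{-2})$. A union bound over the $q\le n$ lines completes the proof. ∎

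**Theorem 16.** *Every rate below $\min\{\frac14,\frac{1-\beta}2\}$ is achievable against a dishonest sender, with one message of $O(\log n)$ bits from Bob.*

*Proof.* Use the audited version with the codes of Theorem 1 and $\mu<\min\{\frac12,1-\beta\}$. Concealment and soundness follow from Propositions 8 and 9.

For bindingness, fix Alice's coins. Her inputs $x_b$ are then fixed before $\pi$ is drawn. Everything she sends later is a function of $\pi$, and is thus independent of the noise.

Call a block *far* if $x_b$ is at distance more than $\eta$ from every code word. Let $\phi$ be the fraction of far blocks. Discarding probability $O(1/n)$, condition on a polynomial for which the conclusion of Lemma 15 holds for this set. There are two cases.

*Case $\phi>3\eta/2$.* More than $\eta|S_0|$ audited blocks are far. Whatever indices $J_b$ Alice announces,

$$
\sum_{b\in S_0}\|x_b-u_{J_b}\|^2\ge\eta^3|S_0|=2\tau .
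$$

By Lemma 4, the audit is passed with probability at most $2n/\tau^2+8/\tau$. This is $o(1)$, because $\tau=\Theta(n^{1-\mu})$ and $\mu<\frac12$.

*Case $\phi\le3\eta/2$.* Every $S_i$ with $i\ge1$ contains at most $2\eta gh=2h$ far blocks. Its other blocks are unambiguous. Whichever piece Alice attacks, Proposition 9(ii) bounds her success probability by $e^{-h}$.

The code is therefore reliable. Let $g\to\infty$ and $\mu\uparrow\min\{\frac12,1-\beta\}$ in (3). ∎

### C. The converse for interactive codes

Theorem 13 applies to dishonest senders as well, and gives $\dot C_\leftrightarrow(\beta)\le\frac{1-\beta}2$. The other constraint holds because Bob cannot detect a slight increase of the noise variance.

**Theorem 17.** *Every reliable sequence of codes with $L\le n$ in the dishonest setting satisfies*

$$L\log M\le(\tfrac14+o(1))\,n\log n.$$

*Proof.* Put $s=1/(\sqrt n\log n)$ and $\kappa=2s/P$. Alice runs her honest program. Whenever it asks for the input $X_t$, she sends instead

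$$
U_t=(1-\kappa)X_t+\sqrt s\,G_t,
$$

with fresh standard Gaussians $G_t$. We first analyse this run without regard to her power constraint.

*Bob does not notice.* Given $W$, $B$ and the past outputs, $Y_t$ has law $\mathcal N((1-\kappa)X_t,1+s)$ instead of $\mathcal N(X_t,1)$. The divergence between these laws is at most $\kappa^2X_t^2/2+s^2/4$. The sum over $t$ is $O(\log^{-2}n)$. By the chain rule and Pinsker's inequality, the law of $(W,V,T)$ is within some $\delta=o(1)$ of the honest law.

Consequently, $O$ is rejected with probability at most $\epsilon_s+\delta$. Also, the first hypothesis of Lemma 11 holds with $\epsilon=\epsilon_c+2\delta$.

*The second opening is accepted.* The run can be viewed as an honest run of another protocol, over the Gaussian channel $X\mapsto U/(1-\kappa)$. That channel has signal-to-noise ratio at most $P/s$. Its receiver has coins $(B,Z)$, forms $Y=U+Z$, and plays Bob's part.

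Lemma 12 with $r=1$, applied to that protocol, gives

$$
I(W;U|T)\le\tfrac n2\log\big(e(1+P/s)\big)=\big(\tfrac14+o(1)\big)n\log n .
$$

It also shows that $W$ and $V$ are independent given $(U,T)$. Hence $O$ and $V$ are independent given $(\Gamma,U)$. It follows that $(\Gamma,O',V)$ has the law of $(\Gamma,O,V)$, so $O'$ is rejected with the same probability as $O$.

*The power constraint can be met.* For large $n$,

$$
\|U\|^2\le nP-2ns+2\sqrt s\,|\langle X,G\rangle|+s\|G\|^2 .
$$

The sum $\langle X,G\rangle$ is a martingale with variance at most $nP$. By Chebyshev's inequality, $\|U\|^2>nP$ has probability at most $16P/(ns)+8/n=o(1)$.

Let Alice send zeros from the first time at which she would exceed the budget. This strategy is permitted, and it differs from the analysed one with probability $o(1)$. So (5) holds up to an additional $o(1)$, and Lemma 11 completes the proof. ∎

### D. The converse for one-way codes

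In Theorem 13 we took enough looks that $O'$ was almost independent of any single one. With far fewer looks, $O'$ is correlated with each of them. The next lemma shows that, after suitable conditioning, this correlation amounts to a shift of the mean. A dishonest sender can put that shift into her input.

**Lemma 18.** *Let $m\ge1$ and $r=2m+1$. Let $\xi_1,\dots,\xi_r$ be independent standard Gaussian vectors in $\mathbb R^n$, with partial sums $\Xi_t$, and write $\xi^t=(\xi_1,\dots,\xi_t)$. Suppose that $F-\Xi_r-\xi^r$ is a Markov chain and $I(F;\xi^r)\le k$. Then for some $t\in[m]$, the vector*

$$
\theta=\frac{\mathbb E[\Xi_r-\Xi_t\,|\,F,\xi^t]}{r-t}
$$

*satisfies*

$$
\mathbb E\,D\big(P_{\xi_{t+1}|F,\xi^t}\,\big\|\,\mathcal N(\theta,I)\big)\le\frac k{m^2},
\qquad
\mathbb E\|\theta\|^2\le\frac{2k}m .
$$

*Proof.* For $t<r$, define the square-integrable martingale $v_t=\mathbb E[\xi_r|F,\xi^t]$. Given $F$, the $\xi_j$ are exchangeable. So $v_t$ is the conditional mean of each $\xi_j$ with $j>t$, and hence of their average.

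A law with mean $v$ has divergence at least $\|v\|^2/2$ from $\mathcal N(0,I)$. Since $\mathbb E\|v_j\|^2$ is nondecreasing in $j$, the chain rule gives

$$
k\ge\sum_{j=m+1}^{2m}\mathbb E\,D\big(P_{\xi_{j+1}|F,\xi^j}\|\mathcal N(0,I)\big)\ge\frac m2\,\mathbb E\|v_{m+1}\|^2 .
$$

Martingale increments are orthogonal. Therefore some $t\in[m]$ satisfies

$$
\mathbb E\|v_{t+1}-v_t\|^2\le\frac{2k}{m^2},\qquad\mathbb E\|v_t\|^2\le\frac{2k}m. \tag{7}
$$

Now condition on the value of $F$. The information is finite and the Markov condition holds, so almost surely $\xi^r$ has a density $\psi(\Xi_r)$ with respect to its unconditional law. For $1\le j<r$, put

$$
H_j(z)=\int\psi(y)\,\varphi_{r-j}(y-z)\,dy,
$$

where $\varphi_a$ is the density of $\mathcal N(0,aI)$.

The function $\psi$ is integrable against $\varphi_r$, and $r-j<r$. Hence $H_j$ is finite, positive and smooth, and we may differentiate under the integral. Doing so gives

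$$
\nabla\log H_j(\Xi_j)=\frac{\mathbb E[\Xi_r-\Xi_j|F,\xi^j]}{r-j}=v_j .
$$

Given $(F,\xi^t)$, the density of $\xi_{t+1}$ with respect to $\mathcal N(v_t,I)$ is proportional to $H_{t+1}(\Xi_t+z)\,e^{-\langle v_t,z\rangle}$. Its logarithmic gradient at $z=\xi_{t+1}$ is $v_{t+1}-v_t$. Apply (2), average, and use (7) with $\theta=v_t$. ∎

**Theorem 19.** *Every reliable sequence of one-way codes with $L\le n$ in the dishonest setting satisfies*

$$
L\log M\le(1+o(1))\,\frac n4\log\frac nL+O(n\log\log n).
$$

*Proof.* In a one-way code, $X$, $T$ and all openings are functions of $W$. Alice can therefore carry out the following computation before she sends anything.

Put $m=\lceil\sqrt{n/L}\,\log^2n\rceil$ and $r=2m+1$. She draws $\xi_1,\dots,\xi_r$ and sets $U=X+\Xi_r/r$. Since $I(W;U|T)\le\frac n2\log(1+rP)$, we may take

$$
k=\frac n{2L}\log(1+rP)=O\Big(\frac nL\log n\Big).
$$

She draws $O'$ as in Section IV-B and puts $F=(X,\Gamma,O')$. This variable depends on $\xi^r$ only through $\Xi_r$. Moreover,

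$$
I(F;\xi^r)=I(O';\xi^r|X,\Gamma)\le I(O';X,\xi^r|\Gamma)=I(O';U|\Gamma)\le k .
$$

Take $t$ and $\theta$ from Lemma 18. Alice sends the honest transcript $T$ and the channel input $X+\theta$.

*Both openings pass on a simulated output.* Consider $\tilde Y=X+\xi_{t+1}$. The triple $(\Gamma,O,\tilde Y)$ has the honest law.

Write $\tilde Y=U+(\xi_{t+1}-\Xi_r/r)$. The bracket is Gaussian and uncorrelated with $\Xi_r$, so it is independent of $(W,U,O')$. Thus $(\Gamma,O',\tilde Y)$ also has the honest law. On the output $\tilde Y$, each of $O$ and $O'$ would be rejected with probability at most $\epsilon_s$.

*The real output is close to the simulated one.* Let $Z$ be the real channel noise. By Lemma 18 and Pinsker's inequality, $(F,\theta+Z)$ is within

$$
\delta=\sqrt{k/(2m^2)}=o(1)
$$

of $(F,\xi_{t+1})$. Given $(X,\Gamma)$, the honest opening $O$ is independent of $(O',\xi^r,Z)$. We may therefore append $O$ to both tuples without increasing the distance. The same holds for Bob's independent coins.

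Hence, on the real output $X+\theta+Z$, each opening is rejected with probability at most $\epsilon_s+\delta$.

*The power constraint can be met.* Alice actually sends the point of the input ball closest to $X+\theta$. This moves her input by at most

$$
\frac{2|\langle X,\theta\rangle|+\|\theta\|^2}{2\sqrt{nP}} .
$$

The vector $X$ is part of $F$ and is independent of $\xi^r$. By the definition of $\theta$ and Jensen's inequality,

$$
\mathbb E\langle X,\theta\rangle^2\le\frac{\mathbb E\langle X,\Xi_r-\Xi_t\rangle^2}{(r-t)^2}\le\frac{nP}m .
$$

The expected displacement is thus at most $m^{-1/2}+k/(m\sqrt{nP})=o(1)$. By (1), the rejection probabilities change by $o(1)$.

The law of $(A,\Gamma)$ is the honest one. So (5) and Lemma 11 give $\log M\le(1+o(1))(k+2\log2)$. Finally, $\log(1+rP)=\frac12\log\frac nL+O(\log\log n)$, which proves the claim. ∎

*Proof of Theorem 3.* Theorems 10 and 13 determine $\dot C_{\rm h}$. Theorems 14 and 19 determine $\dot C_\to$. Theorem 16, together with the converses in Theorems 13 and 17, determines $\dot C_\leftrightarrow$ and gives the bound on Bob's message. ∎

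## VI. Consequences for previous constructions

At $\beta=0$, Theorem 3 shows that both lower bounds in Theorem 2 are tight. The authors of [1] suggested that a binding version of the multi-layer DI codes of [2] could raise the dishonest rate to $\frac12$. For a single string, Theorem 17 excludes this.

The multi-layer codes are nevertheless useful against a dishonest sender. Theorem 16 uses them unmodified, at block lengths just below $\min\{\sqrt n,n/L\}$, where an audit can take the place of built-in bindingness.

For $0<\beta<1$, the resulting rate exceeds $\frac{1-\beta}4$. By Theorem 17, this is the most that one can obtain by running $L$ separate single-string codes of length $n/L$, even optimal interactive ones. By Theorem 19, it is also the most that any one-way scheme can obtain, however it combines the pieces. The protocol of [1] is one-way, so no choice of DI code within that format reaches $\dot C_\leftrightarrow(\beta)$.

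## VII. Discussion and conclusions

Separate openings reveal a threshold at $\sqrt n$ pieces in interactive Gaussian commitment. Below it, the rate is limited by the noise that a dishonest sender can add unnoticed, and the number of pieces is irrelevant at first order. Above it, the rate is limited by the number of pieces, and the sender's honesty is irrelevant.

The drift attack explains why Bob's short message matters. Alice computes her shift from the transcript and the second opening, so she needs both before she transmits. A challenge sent after the transmission denies her this knowledge.

Our results are first-order statements for vanishing errors and single-message openings, and we make no claim of computational efficiency. We leave open whether an interactive reveal phase changes any of the three capacities, and whether $o(\log n)$ bits from Bob suffice to attain $\dot C_\leftrightarrow(\beta)$.

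## References

[1] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Commitment over Gaussian channels with deterministic identification codes," arXiv:2610.12413, 2026.

[2] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Optimal codes for deterministic identification over Gaussian channels: Closing the capacity gap," arXiv:2604.11782, 2026.

[3] A. Winter, A. C. A. Nascimento, and H. Imai, "Commitment capacity of discrete memoryless channels," in *Cryptography and Coding*, pp. 35–51, 2003.

[4] A. C. A. Nascimento, J. Barros, S. Skludarek, and H. Imai, "The commitment capacity of the Gaussian channel is infinite," *IEEE Trans. Inf. Theory*, vol. 54, no. 6, pp. 2785–2789, 2008.

[5] S. Ranellucci, A. Tapp, S. Winkler, and J. Wullschleger, "On the efficiency of bit commitment reductions," in *Proc. ASIACRYPT*, 2011; IACR ePrint 2011/324.

[6] J. B. Nielsen and C. Orlandi, "LEGO for two-party secure computation," in *Proc. TCC*, 2009.

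[7] C. Crépeau, R. Dowsley, and A. C. A. Nascimento, "On the commitment capacity of unfair noisy channels," arXiv:1905.10921, 2019.

[8] A. J. Budkuley, P. Joshi, M. Mamindlapally, and A. K. Yadav, "Commitment over Gaussian unfair noisy channels," arXiv:2305.07118, 2023.

[9] J. Lehec, "Representation formula for the entropy and functional inequalities," arXiv:1006.3028, 2010.

[10] R. Eldan, J. Lehec, and Y. Shenfeld, "Stability of the logarithmic Sobolev inequality via the Föllmer process," arXiv:1903.04522, 2019.

[11] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, pp. 1061–1083, 1975.

[12] Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith, "Fuzzy extractors: How to generate strong keys from biometrics and other noisy data," *SIAM J. Comput.*, vol. 38, no. 1, pp. 97–139, 2008.

[13] M. J. Salariseddigh, U. Pereg, H. Boche, and C. Deppe, "Deterministic identification over fading channels," in *Proc. 2020 IEEE Information Theory Workshop*, 2021.
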